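# Optimal polygonal interpolation of the empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lipschitz density bounded away from zero on $[0,1]$, Blanke and Bosq showed that the polygon joining the midpoints of the jumps of the empirical distribution function $F_n$ lowers the mean integrated squared error (MISE) by about $1/(4n^2)$. We determine how much can be gained by any continuous distribution function through the same points. Over a class of such densities with fixed constants, the best guaranteed gain has exact order $n^{-5/3}$. More generally, for $\beta$-Hölder densities bounded away from zero and estimators within uniform distance $\delta\ge 1/(2n)$ of $F_n$, it has order $\min(\delta\rho_n,\rho_n^2)$, where $\rho_n=n^{-(\beta+1)/(2\beta+1)}$. One polygonal estimator attains this order for every $\beta>0$ without knowing $\beta$. For interpolants over a class of analytic densities, we find the exact constant. We also find the best constants for affine equivariant rules based on a fixed number of neighbouring observations: using only the two adjacent ones, a monotone rule can raise $1/4$ to $7/24$ and no further.

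*Keywords:* Distribution function estimation, Polygonal estimator, Interpolation, Second order minimax risk, Adaptation, Order statistics. *MSC:* 62G05, 62G20, 62G30, 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. on $[0,1]$ with distribution function $F$ and density $f$, and let $X_1^*<\dots<X_n^*$ be the ordered sample. Smoothing $F_n$ usually affects only the second order term of the MISE. An estimator $G$ is therefore judged by its *gain*
$$\Delta_n(G,F)=\mathbb E\int_0^1(F_n-F)^2\,dt-\mathbb E\int_0^1(G-F)^2\,dt .$$
For smooth densities, ordinary kernel estimators gain an amount of order $n^{-4/3}$ (Azzalini, 1981; Jones, 1990). Golubev and Levit (1996a,b,c) obtained the second order minimax risk for Sobolev type and analytic classes, and studied adaptation. All these estimators move away from $F_n$ by much more than the size of its jumps.

Polygonal estimators stay within $1/n$ of $F_n$. Following Read (1972), Blanke and Bosq (2018) studied the polygon $G_n^{(1,p)}$ with vertices $(0,0)$, $(X_k^*,(k-p)/n)$ and $(1,1)$, where $p\in[0,1]$. For $f$ Lipschitz and bounded away from zero, their Theorem 3.6 gives
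$$\Delta_n(G_n^{(1,p)},F)=\frac{p(1-p)}{n^2}+\mathcal O(n^{-3}).\tag{1}$$
The best choice is $p=\frac12$. This polygon is at uniform distance $1/(2n)$ from $F_n$, the least possible for a continuous function. The exponential inequalities and weak limits that they obtain for it follow from this distance alone. We know of no earlier result giving a gain of larger order than $n^{-2}$ for an estimator so close to $F_n$.

We ask whether the small gain in (1) is due to the nodes or to the straight lines drawn between them. Both turn out to matter. Over a Lipschitz class, a better monotone curve through the same nodes gains an amount of order $n^{-5/3}$, and none can guarantee a larger order. Our main result, Theorem 3.4, gives the optimal order for every Hölder smoothness and every allowed distance $\delta\ge1/(2n)$ from $F_n$.

The analogous question for regression has a different answer, since interpolating estimators can attain the optimal rates there (Xing et al., 2018; Belkin et al., 2019). Our bound on the gain uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), in the manner of Golubev and Levit. The idea of limiting the distance to an unbiased estimator goes back to Efron and Morris (1971).

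Section 2 defines the estimators and reduces them to polygons. Section 3 gives the optimal gain. Section 4 treats rules that use only nearby observations, with exact constants, and Section 5 discusses the results. The two most technical proofs are in Appendices A and B.

## 2. Estimators close to the empirical distribution function

### 2.1. Definition

Let $\mathcal G_n(\delta)$ be the set of all estimators $G$, jointly measurable in $t$ and the sample, such that $\sup_{t\in[0,1]}|G(t)-F_n(t)|\le\delta$ for almost every sample. They need not be monotone or continuous.

An *interpolant* is an estimator that is a continuous distribution function on $[0,1]$ and satisfies
$$G(X_k^*)=\frac{k-1/2}{n},\qquad k=1,\dots,n.$$
A continuous distribution function on $[0,1]$ is an interpolant if and only if it belongs to $\mathcal G_n(\frac1{2n})$. Examples are $G_n^{(1,1/2)}$ and monotone splines through its vertices. All the $G_n^{(1,p)}$, and Read's estimator, belong to $\mathcal G_n(\frac1n)$.

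We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $P_n$ for the empirical measure. With $g=G-F_n$,
$$\Delta_n(G,F)=\int_0^1\mathbb E\big[2g(t)\big(F(t)-F_n(t)\big)-g(t)^2\big]\,dt.\tag{2}$$

### 2.2. Properties

By Massart's (1990) inequality, every $G\in\mathcal G_n(\delta)$ satisfies $\mathbb P(\|G-F\|_\infty>\varepsilon)\le2e^{-2n(\varepsilon-\delta)^2}$ for $\varepsilon>\delta$. If $\delta=o(n^{-1/2})$, then $\sqrt n(G-F)$ has the same weak limit as the empirical process. All interpolants thus share these properties of the midpoint polygon.

The next lemma shows that nothing is lost by keeping to polygonal distribution functions. Its first step is the rearrangement device of Chernozhukov et al. (2009).

**Lemma 2.1.** *Let $\delta\ge\frac1{2n}$, $H\in\mathcal G_n(\delta)$ and $\eta>0$. There is a continuous, piecewise linear distribution function $G\in\mathcal G_n(\delta)$ such that $\|G-F\|^2\le\|H-F\|^2+\eta$ for every $F$.*

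*Proof.* Let $\widetilde H$ be the right-continuous increasing rearrangement of $H$, truncated to take values in $[0,1]$. Rearrangement preserves order and fixes $F_n\pm\delta$, so $|\widetilde H-F_n|\le\delta$. Since $F$ is nondecreasing, the Hardy–Littlewood inequality gives $\|\widetilde H-F\|\le\|H-F\|$.

Consider the grid formed by the observations and the points $j/N$, $0\le j\le N$. Put $G(0)=0$, $G(1)=1$,
$$G(X_k^*)=\min\Big(\widetilde H(X_k^*),\ \frac{k-1}n+\delta\Big),$$
and $G=\widetilde H$ at the other grid points. Interpolate linearly.

At each interior grid point, $\widetilde H(t-)\le G(t)\le\widetilde H(t)$, so $G$ is nondecreasing. Since $2\delta\ge1/n$, the value $G(X_k^*)$ is within $\delta$ of both $(k-1)/n$ and $k/n$. Hence $G\in\mathcal G_n(\delta)$.

Inside each grid interval, $G$ and $\widetilde H$ lie between the two end values of $G$. Therefore $\int|G-\widetilde H|\le1/N$ and $\|G-F\|^2\le\|\widetilde H-F\|^2+2/N$. Take $N\ge2/\eta$. □

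## 3. Optimal gain in mean integrated squared error

Fix $\beta>0$, $L>0$ and $c_0\in(0,1)$, and let $\ell=\lceil\beta\rceil-1$. We denote by $\mathcal F(\beta,L,c_0)$ the set of distribution functions whose density satisfies the following conditions.

**Assumption 3.1.**

(i) $f\ge c_0$ on $[0,1]$;

(ii) $f$ has $\ell$ derivatives, and $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$ for $x,y\in[0,1]$.

For $\beta=1$ this is the assumption of Blanke and Bosq. We put $\rho_n=n^{-(\beta+1)/(2\beta+1)}$.

### 3.1. A bound for all estimators

Let $w_1,\dots,w_d$ be bounded measurable functions and let $a_1,\dots,a_d>0$. Draw $\xi_1,\dots,\xi_d$ independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. Given $\xi$, draw the sample from the law $P_\xi$ with density
$$f_\xi\propto\exp\Big(\sum_ia_i\xi_iw_i\Big)$$
on $[0,1]$ and distribution function $F_\xi$.

**Lemma 3.1.** *For bounded measurable coefficients $b_i(t)$, put $R_t=\mathbb I_{(t,1]}-\sum_ib_i(t)w_i$ and*
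$$V(t)=(P_n-P_\xi)R_t+\frac\pi n\sum_i\frac{b_i(t)}{a_i}\tan\frac{\pi\xi_i}2 .$$
*Then every $G=F_n+g\in\mathcal G_n(\delta)$ satisfies*
$$\mathbb E\,\Delta_n(G,F_\xi)\le\int_0^1\mathbb E\min\big(2\delta|V(t)|,\,V(t)^2\big)\,dt.$$
*The two terms of $V(t)$ are centred and uncorrelated, and the second has variance $\pi^2n^{-2}\sum_ib_i(t)^2/a_i^2$.*

*Proof.* The logarithmic derivative in $\xi_i$ of the joint density of $\xi$ and the sample is
$$na_i(P_n-P_\xi)w_i-\pi\tan(\pi\xi_i/2).$$
The joint density vanishes at $\xi_i=\pm1$, and $g(t)$ does not depend on $\xi$. Integrating in $\xi_i$ gives
$$\mathbb E\big[g(t)(P_n-P_\xi)w_i\big]=\frac{\pi}{na_i}\,\mathbb E\Big[g(t)\tan\frac{\pi\xi_i}2\Big].$$
Now $F_\xi(t)-F_n(t)=(P_n-P_\xi)\mathbb I_{(t,1]}$. Hence, after averaging (2) over $\xi$, we may replace $F_\xi-F_n$ by $V$. The bound follows from $2gV-g^2\le\min(2\delta|V|,V^2)$.

Finally, the first term of $V(t)$ is centred given $\xi$, and the variables $\tan(\pi\xi_i/2)$ are independent with mean 0 and variance 1. □

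**Proposition 3.2.** *There is $C=C(\beta,L,c_0)$ such that, for all $n\ge1$, $\delta>0$ and $G\in\mathcal G_n(\delta)$,*
$$\inf_{F\in\mathcal F(\beta,L,c_0)}\Delta_n(G,F)\le C\min(\delta\rho_n,\rho_n^2).$$

*Proof.* Choose $J$ with $2^J\le n^{1/(2\beta+1)}<2^{J+1}$. Let $\chi$ be a nondecreasing $C^\infty$ function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $0\le j\le J$ and $0\le k<2^j$, put $\chi_{jk}(x)=\chi(2^jx-k)$. We apply Lemma 3.1 with
$$w_{00}=\chi_{00},\qquad w_{jk}=\chi_{jk}-\chi_{j-1,\lfloor k/2\rfloor}\ \ (j\ge1),\qquad a_{jk}=a\,2^{-(J+j)\beta/2}.$$

For $j\ge1$, the function $w_{jk}$ vanishes outside a dyadic interval of length $2^{1-j}$, and each such interval carries two of these functions. Hence the $i$-th derivative of $\sum_k\xi_{jk}w_{jk}$ is $\mathcal O(2^{ji})$, and its Hölder norm of order $\beta$ is $\mathcal O(2^{j\beta})$. The exponent of $f_\xi$ therefore has Hölder norm at most
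$$Ca\sum_{j\le J}2^{-(J-j)\beta/2}\le C'a .$$
The Hölder space is a Banach algebra. So, for $a=a(\beta,L,c_0)$ small enough, every $F_\xi$ lies in $\mathcal F(\beta,L,c_0)$ and $f_\xi\le2$.

For $t<1$, take $b_{jk}(t)=1$ if $k=\lfloor2^jt\rfloor$, and $b_{jk}(t)=0$ otherwise. The sum $\sum b_{jk}(t)w_{jk}$ telescopes to $\chi_{J,\lfloor2^Jt\rfloor}$. Thus $|R_t|\le1$, and $R_t$ vanishes outside an interval of length $2^{-J}$. Consequently
$$\mathbb E\,V(t)^2\le\frac{2^{1-J}}n+\frac{\pi^2}{n^2a^2}\sum_{j\le J}2^{(J+j)\beta}\le C\rho_n^2 .$$
The result follows from Lemma 3.1 and the Cauchy–Schwarz inequality. □

### 3.2. An adaptive polygonal estimator

We now construct an estimator that attains this bound without using $\beta$, $L$ or $c_0$. It looks for a scale at which the oscillations of $F_n$ are of the size of the noise, and pushes against each of them.

For $q\ge1$, let $e_q$ be the Legendre polynomial of degree $q+1$ on $[0,1]$, normalised by $e_q(1)=1$. Put $\varphi_q(x)=\int_x^1e_q$ for $x\in[0,1]$, and $\varphi_q=0$ elsewhere. Consider all pairs of integers $(q,m)$ with
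$$1\le q\le\log n,\qquad(\log n)^5\le m\le n/(\log n)^5 .$$
For such a pair and $i=1,\dots,m$, define
$$Y_i=\frac1n\sum_{l=1}^n\varphi_q(mX_l-i+1),\qquad Z_i=\frac1n\sum_{l=1}^n(-1)^l\varphi_q(mX_l-i+1),$$
$$S=\frac1m\sum_{i=1}^m|Y_i|,\qquad T=\frac1m\sum_{i=1}^m|Z_i| .$$

Call the pair *accepted* if $S\le2T$. Select the accepted pair with the largest $T$, breaking ties lexicographically. For this pair, put $\alpha=\min(\delta,T/120)$ and
$$H(t)=F_n(t)-\alpha\,\operatorname{sign}(Y_i)\,e_q(mt-i+1),\qquad\frac{i-1}m\le t<\frac im,\tag{3}$$
with $H(1)=1$. If no pair is accepted, put $H=F_n$.

Since $|e_q|\le1$, we have $H\in\mathcal G_n(\delta)$. Let $\widehat G_{n,\delta}$ be the polygon obtained from $H$ by Lemma 2.1 with $\eta=n^{-4}$. The following result is proved in Appendix A.

**Proposition 3.3.** *There are $c>0$ and $n_0$, depending only on $(\beta,L,c_0)$, such that for all $n\ge n_0$, $\delta\ge\frac1{2n}$ and $F\in\mathcal F(\beta,L,c_0)$,*
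$$\Delta_n(\widehat G_{n,\delta},F)\ge c\min(\delta\rho_n,\rho_n^2).$$

### 3.3. The minimax gain

Propositions 3.2 and 3.3 together give our main result.

**Theorem 3.4.** *Let $\beta>0$, $L>0$, $0<c_0<1$ and $\mathcal F=\mathcal F(\beta,L,c_0)$. There are positive constants $c$, $C$ and $n_0$ such that, for all $n\ge n_0$ and $\delta\ge\frac1{2n}$,*
$$c\min(\delta\rho_n,\rho_n^2)\le\inf_{F\in\mathcal F}\Delta_n(\widehat G_{n,\delta},F)\le\sup_{G\in\mathcal G_n(\delta)}\inf_{F\in\mathcal F}\Delta_n(G,F)\le C\min(\delta\rho_n,\rho_n^2).$$
*In particular,*
$$\sup_{G\ \mathrm{interpolant}}\ \inf_{F\in\mathcal F}\Delta_n(G,F)\asymp n^{-(3\beta+2)/(2\beta+1)},$$
*which is $n^{-5/3}$ for $\beta=1$. The interpolant $\widehat G_{n,1/(2n)}$ attains this order for all $(\beta,L,c_0)$.*

For Lipschitz densities, the optimal order for interpolants is thus the geometric mean of the order $n^{-2}$ in (1) and the unconstrained order $n^{-4/3}$. The latter can be guaranteed if and only if $\delta$ is at least of order $n^{-2/3}$. In terms of sample size, the midpoint polygon saves a bounded number of observations over $F_n$. The best guaranteed saving is of order $n^{1/3}$ for interpolants, and $n^{2/3}$ without constraint.

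As $\beta\to\infty$, the exponent for interpolants tends to $3/2$. For analytic densities we can also find the constant. Let $\mathcal A(\tau)$ be the set of distribution functions on $[0,1]$ whose density extends to an even, 2-periodic function that is analytic in the strip $|\operatorname{Im}z|<\tau$ and satisfies $|f-1|\le\frac12$ there.

**Theorem 3.5.** *Let $\tau>0$, $\delta_n\ge\frac1{2n}$ and $\delta_n\sqrt{n\log n}\to0$. Then*
$$\sup_{G\in\mathcal G_n(\delta_n)}\ \inf_{F\in\mathcal A(\tau)}\frac{\Delta_n(G,F)}{\int_0^1\sqrt f}\ \sim\ \frac{4\delta_n}\pi\sqrt{\frac\tau{n\log n}} .$$
*The same holds if $G$ is restricted to continuous polygonal distribution functions.*

The proof is in Appendix B.

## 4. Local interpolation rules

The polygons $G_n^{(1,p)}$ can be drawn by hand, since each segment depends only on two adjacent observations and is equivariant under changes of location and scale. We now find the best rules of this kind.

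### 4.1. Framework

Fix $r\ge1$. For $t\in(0,1)$, write $k=nF_n(t)$ and $E=\{r\le k\le n-r\}$. On $E$, the *neighbours* of $t$ are the values $X^*_{k-r+1},\dots,X^*_{k+r}$. Put
$$A=t-X^*_{k-r+1},\qquad B=X^*_{k+r}-t,\qquad W=\frac A{A+B},\qquad M=r(2W-1).$$
The *shape* is the vector $\big((X^*_{k+j}-t)/(A+B)\big)_{-r<j\le r}$.

A sequence of estimators $G_n=F_n+\Psi/n$ is called *$r$-local* if $\Psi$ is uniformly bounded and, on $E$, is a fixed measurable function of the shape. For instance, $G_n^{(1,p)}$ is 1-local with $\Psi=W-p$.

Let $u=F(t)\in(0,1)$ and $v=n\min(u,1-u)$. On $E$, put $A'=u-F(t-A)$, $B'=F(t+B)-u$ and
$$x=\frac{nA'-r}{\sqrt r},\qquad y=\frac{nB'-r}{\sqrt r},\qquad K=\frac{(1-u)x-uy+\frac rn(y-x)}{1-A'-B'}.$$
By (2), $n^2\Delta_n(G_n,F)=\int_0^1D_n(t)\,dt$, where $D_n(t)=\mathbb E[2\Psi\,(nu-k)-\Psi^2]$.

**Lemma 4.1.** *Let $n\ge8r$. Suppose that $\Psi$ is bounded and, on $E$, is a function of $t$ and its neighbours. Then*
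$$D_n(t)=\mathbb E\big[(2\sqrt r\,\Psi K-\Psi^2)\mathbb I_E\big]+\varepsilon_n(t),$$
*where $\mathbb E[K^2\mathbb I_E]\le C$ and $|\varepsilon_n(t)|\le C\sqrt r$. If $v\ge2r$, then $|\varepsilon_n(t)|\le C/v$. The constant $C$ depends only on the bound for $\Psi$.*

*Proof.* Given $E$ and the values of the neighbours, $k-r$ is binomial with parameters $n-2r$ and $(u-A')/(1-A'-B')$. So $nu-k$ has conditional mean
$$nu-r-\frac{(n-2r)(u-A')}{1-A'-B'}=\sqrt r\,K .$$
This gives the identity, with $\varepsilon_n(t)$ the contribution of $E^c$.

On $E$, the pair $(A',B')$ has the Dirichlet$(r,r,n-2r+1)$ density restricted to $\{A'<u,\ B'<1-u\}$. Under this Dirichlet law, $x$ and $y$ have fourth moments bounded by an absolute constant, and
$$\mathbb E(1-A'-B')^{-4}=\prod_{i=0}^3\frac{n-i}{n-2r-i}\le(8/3)^4 .$$
The Cauchy–Schwarz inequality then bounds $\mathbb E[K^2\mathbb I_E]$.

If $v<2r$, then $\mathbb E|nu-k|\le\sqrt{2r}$. If $v\ge2r$, then $|nu-k|\ge v/2$ on $E^c$, while $\mathbb E(nu-k)^4\le4v^2$. Hence $\mathbb E[(1+|nu-k|)\mathbb I_{E^c}]\le C/v$. □

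### 4.2. Best constants for a fixed number of neighbours

Let $\mathbb E_*$ denote expectation when the neighbours of $t$ are those of a unit Poisson process. Under this law $W$ is Beta$(r,r)$, so $\mathbb E_*M^2=r^2/(2r+1)$.

**Proposition 4.2.** *If $f>0$ almost everywhere on $[0,1]$ and $(G_n)$ is $r$-local, then*
$$\lim_{n\to\infty}n^2\Delta_n(G_n,F)=\mathbb E_*M^2-\mathbb E_*(\Psi-M)^2.\tag{4}$$

*Proof.* By Lemma 4.1, $D_n$ is uniformly bounded and $\varepsilon_n(t)\to0$. It is therefore enough to find the limit of $D_n(t)$ at a Lebesgue point $t$ of $f$ with $f(t)>0$.

On $E$, the variables $z_j=nf(t)(X^*_{k+j}-t)$ have density
$$\frac{n!}{(n-2r)!\,n^{2r}}\,(1-A'-B')^{n-2r}\prod_{j=1-r}^r\frac{f\big(t+z_j/(nf(t))\big)}{f(t)}$$
on $\{z_{1-r}<\dots<z_0<0<z_1<\dots<z_r\}$. On bounded sets, the product tends to 1 in $L^1$, and $(nA',nB')\to(-z_{1-r},z_r)$ uniformly. Hence this density converges in $L^1$ to the Poisson density $\exp(z_{1-r}-z_r)$. Since $K\mathbb I_E$ is bounded in $L^2$,
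$$D_n(t)\to\mathbb E_*\big[2\Psi\,\{(1-u)(-z_{1-r}-r)-u(z_r-r)\}-\Psi^2\big].$$

Under the Poisson law, the span $z_r-z_{1-r}$ has mean $2r$ and is independent of the shape. Given the shape, the expression in braces thus has mean
$$(1-u)(2rW-r)-u\big(2r(1-W)-r\big)=M.$$
So $D_n(t)\to\mathbb E_*[2\Psi M-\Psi^2]$, which is (4). □

For $r=1$ and $\Psi=W-p$, the limit (4) equals $p(1-p)$, in agreement with (1).

**Theorem 4.3.** *Suppose that $f>0$ almost everywhere on $[0,1]$.*

(a) *Among all $r$-local sequences, the largest value of (4) is $r^2/(2r+1)$.*

(b) *Among $r$-local sequences of interpolants, its supremum is*
$$\kappa_r=\mathbb E_*\big[M^2-(|M|-\tfrac12)_+^2\big].$$
*We have $\kappa_1=7/24$, and $\kappa_r\sim\sqrt{r/\pi}$ as $r\to\infty$.*

(c) *Among all 1-local sequences that are nondecreasing in $t$, its largest value is $7/24$. It is attained by the interpolant that is flat on the first and last quarters of each spacing and linear on the middle half.*

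*Proof.* (a) By (4), the best choice is $\Psi=M$.

(b) Interpolants satisfy $|\Psi|\le\frac12$. Under this constraint, (4) is maximised by
$$\Psi^*=\max\big(-\tfrac12,\min(\tfrac12,M)\big),$$
with value $\kappa_r$. The function $F_n+\Psi^*/n$ is nondecreasing but may jump at the observations. On the first and last fractions $\eta$ of each spacing, join it linearly to the adjacent node. On $E^c$, use $G_n^{(1,1/2)}$. This gives $r$-local interpolants whose limit (4) tends to $\kappa_r$ as $\eta\to0$.

For $r=1$, $M$ is uniform on $[-1,1]$, so $\kappa_1=\frac13-\frac1{24}$. In general, $\mathbb E_*|M|-\frac14\le\kappa_r\le\mathbb E_*|M|$. As $r\to\infty$, $M/\sqrt r$ is bounded in $L^2$ and tends in law to $\mathcal N(0,\frac12)$, which gives the equivalent.

(c) Here $\Psi$ is a function of $W$. Monotonicity within and across spacings forces its values into an interval $[b-\frac12,b+\frac12]$. Hence
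$$\mathbb E_*(\Psi-M)^2\ge\mathbb E_*(|M-b|-\tfrac12)_+^2 .$$
The right side is even and convex in $b$, so it is smallest at $b=0$. The interpolant in the statement has $\Psi=\Psi^*$ on $E$. □

### 4.3. A growing number of neighbours

The function $F_n+M/n$ is the chord joining $(X^*_{k-r+1},\frac{k-r}n)$ to $(X^*_{k+r},\frac{k+r}n)$. The optimal rule in Theorem 4.3(b) cuts this chord off at $F_n\pm\frac1{2n}$.

To define it for all $t$, put $X_j^*=0$ for $j\le0$ and $X_j^*=1$ for $j>n$. Let $C_{n,r}$ be $F_n+\Psi^*/n$, truncated to take values in $[0,1]$. It is nondecreasing and belongs to $\mathcal G_n(\frac1{2n})$. Lemma 2.1 turns it into an interpolant at an arbitrarily small cost in MISE.

**Theorem 4.4.**

(a) *For all $n$ and $r$, every $F$ on $[0,1]$ and every $t\in(0,1)$,*
$$\mathbb E\big(C_{n,r}(t)-F(t)\big)^2\le\mathbb E\big(F_n(t)-F(t)\big)^2+\frac1{4n^2}.$$

(b) *Let $r\sim\lambda n^{2/3}$ with $\lambda>0$. For every $F\in\mathcal F(1,L,c_0)$,*
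$$n^{5/3}\Delta_n(C_{n,r},F)\to\sqrt{\frac\lambda\pi}\int_0^1\exp\Big(-\frac{\lambda^3f'(t)^2}{4f(t)^4}\Big)dt .$$
*Moreover,*
$$\liminf_{n\to\infty}\ n^{5/3}\inf_{F\in\mathcal F(1,L,c_0)}\Delta_n(C_{n,r},F)\ge\sqrt{\frac\lambda\pi}\exp\Big(-\frac{\lambda^3L^2}{4c_0^4}\Big).$$

*Proof.* (a) Truncation to $[0,1]$ reduces the error, so we may ignore it. Moving one observation from the right of $t$ to its left cannot increase $A$ or decrease $B$. It therefore cannot increase $\Psi^*$. By exchangeability, for $0<u<1$,
$$\mathbb E\big[\Psi^*(u-F_n(t))\big]=u(1-u)\big\{\mathbb E[\Psi^*\mid X_1>t]-\mathbb E[\Psi^*\mid X_1\le t]\big\}\ge0 .$$
For $u\in\{0,1\}$ the left side is zero. Expanding the square and using $|\Psi^*|\le\frac12$ gives (a).

(b) We allow $F$ to vary with $n$ within the class. Fix $t\in(0,1)$, so that $u$ stays away from 0 and 1. Put $h=r/n$, $Q=F^{-1}$ and
$$A_0=t-Q(u-h),\qquad B_0=Q(u+h)-t,\qquad\mu_n=\sqrt r\,\frac{A_0-B_0}{A_0+B_0}.$$
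The function $\log Q'$ is Lipschitz with constant $L/c_0^2$. Also
$$A_0-B_0=\int_0^h\big(Q'(u-s)-Q'(u+s)\big)ds,\qquad A_0+B_0\sim2hQ'(u).$$
Hence $\limsup|\mu_n|\le\lambda^{3/2}L/(2c_0^2)$. If $F$ is fixed and $f$ is differentiable at $t$, then $\mu_n\to\lambda^{3/2}f'(t)/(2f(t)^2)$.

We have $\mathbb P(E)\to1$. By the gamma representation of the Dirichlet law, $(x,y)$ tends in law to a pair of independent standard normal variables. Moreover,
$$A-A_0=Q'(u)\frac{\sqrt r}n\big(x+o_P(1)\big),\qquad B-B_0=Q'(u)\frac{\sqrt r}n\big(y+o_P(1)\big).$$
It follows that $M/\sqrt r=\mu_n+(x-y)/2+o_P(1)$.

Pass to a subsequence along which $u$ converges and $\mu_n\to\mu$. In the limit, $U=(x-y)/2$ is $\mathcal N(0,\frac12)$ and $\mathbb E[(1-u)x-uy\mid U]=U$. Lemma 4.1 and uniform integrability give
$$\frac{D_n(t)}{\sqrt r}\to\mathbb E\big[U\operatorname{sign}(\mu+U)\big]=\frac{e^{-\mu^2}}{\sqrt\pi}.$$
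Thus $D_n(t)/\sqrt r-e^{-\mu_n^2}/\sqrt\pi\to0$ along the full sequence. Since $D_n/\sqrt r$ is uniformly bounded, the two assertions follow from dominated convergence and Fatou's lemma. □

So this explicit rule attains the optimal order $n^{-5/3}$ for every $\lambda>0$. The choice $\lambda^3=2c_0^4/(3L^2)$ guarantees, for large $n$, a gain of at least $0.44\,(c_0^2/L)^{1/3}n^{-5/3}$. By (a), no choice of $r$ can cost more than $1/(4n^2)$.

## 5. Discussion

The gain (1) can be improved in two ways without moving the nodes. If each spacing is drawn from its own endpoints by a fixed monotone equivariant rule, the best gain is asymptotically $7/(24n^2)$. If the whole sample may be used, the best guaranteed order over a Lipschitz class is $n^{-5/3}$. Up to a constant factor, the second limit applies to every estimator within $\mathcal O(1/n)$ of $F_n$, including monotone interpolating splines and polygons with a data-driven $p$.

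The upper bounds in Section 3 concern the worst case over a class, and larger gains are possible at particular densities. We have not determined the sharp constant in Theorem 3.4. The numerical constants in (3) were chosen to simplify the proof and are not tuned for small samples. Densities with unbounded support are not covered.

## Appendix A. Proof of Proposition 3.3

We use two published inequalities. Let $N$ be a standard normal variable. If $\zeta_1,\dots,\zeta_n$ are independent and centred, with $|\zeta_l|\le d$ and total variance $s^2$, the mean central limit theorem of Goldstein (2010) gives
$$\Big|\mathbb E\,h\Big(\sum_l\zeta_l\Big)-\mathbb E\,h(sN)\Big|\le\frac{\sum_l\mathbb E|\zeta_l|^3}{s^2}\le d\tag{A.1}$$
for every 1-Lipschitz function $h$.

If changing one of $n$ independent observations changes a statistic by at most $d$, then the statistic deviates from its mean by more than $z$ with probability at most $2\exp(-2z^2/(nd^2))$ (McDiarmid, 1989).

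All constants and remainder terms below are uniform over $\mathcal F(\beta,L,c_0)$ and do not depend on $\delta$.

### A.1. Behaviour of $S$ and $T$

Let $L_j$ be the Legendre polynomial of degree $j$ on $[0,1]$, with $L_j(1)=1$. Then $\varphi_q=(L_q-L_{q+2})/(2(2q+3))$ on $[0,1]$. Hence
$$|\varphi_q|\le1,\qquad\int_0^1\varphi_q=0,\qquad\|\varphi_q\|^2\ge\frac1{2(2q+3)^3}.$$

For a pair $(q,m)$, put $\theta_i=\mathbb EY_i$ and $s_i^2=\operatorname{Var}Y_i=\operatorname{Var}Z_i$. Let $\bar\theta$ and $\bar s$ be the averages of the $|\theta_i|$ and of the $s_i$. Restricting the variance integral to the $i$-th cell and using $f\ge c_0$ gives
$$s_i^2\ge\frac{c_0}{2(2q+3)^3mn}.\tag{A.2}$$
In particular, $n\bar s\ge c\log n$ for all pairs.

For $\mu\ge0$, let
$$\omega(\mu)=\mathbb E|N+\mu|-\mu=2\,\mathbb E(N-\mu)_+ .$$
This function is positive, decreasing and convex. It satisfies $\omega(0)=\sqrt{2/\pi}$ and $\omega(2)=0.0169\ldots>1/60$.

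By (A.1), $\mathbb E|Y_i|$ is within $2/n$ of $|\theta_i|+s_i\omega(|\theta_i|/s_i)$. Since $|\mathbb EZ_i|\le1/n$, the mean $\mathbb E|Z_i|$ is within $3/n$ of $s_i\omega(0)$. Jensen's inequality and monotonicity give
$$\bar s\,\omega(\bar\theta/\bar s)\le\frac1m\sum_is_i\,\omega(|\theta_i|/s_i)\le\bar s\,\omega(0).$$

Changing one observation changes $S$ and $T$ by at most $2/(mn)$. By (A.2), each of them deviates from its mean by more than $\bar s/240$ with probability at most
$$2\exp(-cm/q^3)\le2\exp(-c\log^2n).$$
There are at most $n\log n$ pairs. So there is an event $\Omega$ of probability $1-o(n^{-4})$ on which all pairs satisfy
$$\bar\theta+\bar s\Big(\omega(\bar\theta/\bar s)-\frac1{120}\Big)\le S\le\bar\theta+0.81\,\bar s,\qquad0.78\,\bar s\le T\le0.81\,\bar s.\tag{A.3}$$

### A.2. The selected pair

Take $q=\lceil\beta\rceil$ and $m=\lceil C_1n^{1/(2\beta+1)}\rceil$. This is an allowed pair for large $n$.

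Let $I_i$ be the $i$-th cell in (3). By Fubini's theorem, for any pair,
$$Y_i=m\int_{I_i}e_q(mt-i+1)F_n(t)\,dt,\qquad\theta_i=m\int_{I_i}e_q(mt-i+1)F(t)\,dt.\tag{A.4}$$
The polynomial $e_q$ is orthogonal to polynomials of degree at most $q$. For our choice of $q$, Taylor's formula therefore gives $|\theta_i|\le Lm^{-\beta-1}$.

By (A.2), we can fix $C_1$ so large that $\bar\theta\le\bar s/2$. On $\Omega$, (A.3) then gives $S\le1.31\,\bar s\le2T$, so this pair is accepted. It also satisfies $T\ge0.78\,\bar s\ge c\rho_n$. Hence on $\Omega$ a pair is selected, and the selected pair has $T\ge c\rho_n$.

### A.3. Conclusion

On $\Omega$, (A.3) shows that every accepted pair satisfies
$$\bar\theta\le S+\frac{\bar s}{120}\le2T+\frac{\bar s}{120}\le2\bar s .$$
Using (A.3) once more,
$$S-\bar\theta\ge\bar s\Big(\omega(2)-\frac1{120}\Big)\ge\frac T{120}.$$
For the selected pair, (3) and (A.4) now give
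$$\begin{aligned}\|F_n-F\|^2-\|H-F\|^2&\ge\frac{2\alpha}m\sum_i\operatorname{sign}(Y_i)(Y_i-\theta_i)-\alpha^2\\&\ge2\alpha(S-\bar\theta)-\alpha^2\ \ge\ \frac{\alpha T}{120}\ \ge\ c\min(\delta\rho_n,\rho_n^2).\end{aligned}$$

Outside $\Omega$, the left side is at least $-4$, because $\alpha\le1$. Passing from $H$ to $\widehat G_{n,\delta}$ costs at most $n^{-4}$. Since $\min(\delta\rho_n,\rho_n^2)\ge1/(2n^2)$, taking expectations completes the proof. □

## Appendix B. Proof of Theorem 3.5

Write $\delta=\delta_n$. Put $w_j(x)=\sqrt2\cos(\pi jx)$ and $b_j(t)=-\sqrt2\sin(\pi jt)/(\pi j)$. The remainder of order $m$ in the cosine series of $\mathbb I_{(t,1]}$ is
$$R_t(x)=\sum_{j>m}b_j(t)w_j(x)=-\sum_{j>m}\frac{\sin\pi j(t+x)+\sin\pi j(t-x)}{\pi j}.$$
It is bounded uniformly in $m$, $t$ and $x$, and
$$\|R_t\|^2=\sum_{j>m}\frac{1-\cos2\pi jt}{\pi^2j^2}.\tag{B.1}$$
Let $\sigma_m=1/(\pi\sqrt{mn})$. For $m\sim\log n/(2\pi\tau)$, the value asserted in the theorem is equivalent to $2\delta\sqrt{2/\pi}\,\sigma_m$.

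### B.1. Upper bound

Fix $0<\eta<\frac14$. Apply Lemma 3.1 to $w_1,\dots,w_m$ with
$$m=\Big\lfloor\frac{(1-4\eta)\log n}{2\pi\tau}\Big\rfloor,\qquad a_j=n^{\eta-1/2}.$$
The remainder in that lemma differs from the present $R_t$ by a constant, which does not affect $V(t)$.

In the strip, the exponent of $f_\xi$ is $\mathcal O(mn^{\eta-1/2}e^{\pi\tau m})=o(1)$. Hence $f_\xi\to1$ uniformly there, and $F_\xi\in\mathcal A(\tau)$ for all $\xi$ when $n$ is large. By (A.1) and $\sum_jb_j(t)^2\le1$,
$$\mathbb E|V(t)|\le(1+o(1))\sqrt{\frac2{\pi n}}\,\|R_t\|+\frac Cn+\pi n^{-1/2-\eta}.$$
By (B.1), $\int_0^1\|R_t\|^2dt\le1/(\pi^2m)$. So, uniformly over $G\in\mathcal G_n(\delta)$,
$$\mathbb E\,\Delta_n(G,F_\xi)\le(1+o(1))\,2\delta\sqrt{2/\pi}\,\sigma_m.$$
Since $\int\sqrt{f_\xi}\to1$ uniformly in $\xi$, letting $\eta\to0$ gives the upper bound.

### B.2. Attainment

Take $m=\lceil\log n/(2\pi\tau)\rceil$, and let $F$ vary with $n$ in $\mathcal A(\tau)$. These densities are uniformly Lipschitz, and their cosine coefficients are $\mathcal O(e^{-\pi\tau j})$. Therefore
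$$\mathbb ER_t(X_1)=\mathcal O(n^{-1/2}/m)=o(\sigma_m).$$

Fix $t\in(0,1)$. Abel summation shows that $\|R_t\|^2\sim1/(\pi^2m)=n\sigma_m^2$, and that $R_t=\mathcal O(1/m)$ outside any fixed neighbourhood of $t$. Hence
$$\mathbb ER_t(X_1)^2\sim f(t)\,n\sigma_m^2.\tag{B.2}$$
The function $(f-f(t))\mathbb I_{(t,1]}$ is Lipschitz, so its cosine remainder has norm $\mathcal O(1/m)$. Thus $\int_t^1R_tf=f(t)\|R_t\|^2+\mathcal O(m^{-3/2})$, and
$$\operatorname{Cov}\big(R_t(X_1),\mathbb I_{(t,1]}(X_1)\big)\sim f(t)\,n\sigma_m^2.\tag{B.3}$$
The left sides of (B.2) and (B.3) are also $\mathcal O(n\sigma_m^2)$ uniformly in $t$.

Fix $\gamma>0$, put $\psi(z)=\tanh(\gamma z)$, and define
$$G(t)=F_n(t)+\delta\,\psi(P_nR_t/\sigma_m).$$
Let $\zeta=F(t)-\mathbb I_{[0,t]}(X_1)$ and $U_n=\sum_{l\ge2}R_t(X_l)/(n\sigma_m)$. By exchangeability and a Taylor expansion in $R_t(X_1)/(n\sigma_m)$,
$$\begin{aligned}\mathbb E\big[\psi(P_nR_t/\sigma_m)(F(t)-F_n(t))\big]&=\mathbb E\big[\psi(P_nR_t/\sigma_m)\,\zeta\big]\\&=\mathbb E\psi'(U_n)\,\frac{\mathbb E[R_t(X_1)\zeta]}{n\sigma_m}+\mathcal O(1/n).\end{aligned}$$
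This is $\mathcal O(\sigma_m)$ uniformly in $t$. By (A.1), (B.2) and (B.3), for each fixed $t$ its ratio to $\sigma_m$ equals
$$f(t)\,\mathbb E\psi'\big(\sqrt{f(t)}N\big)+o(1)=\sqrt{f(t)}\;\mathbb E\big[N\psi\big(\sqrt{f(t)}N\big)\big]+o(1).$$

Since $f\ge\frac12$ and $\delta=o(\sigma_m)$, formula (2) and bounded convergence give
$$\Delta_n(G,F)\ge2\delta\sigma_m\Big(\mathbb E\big[N\tanh(\gamma N/\sqrt2)\big]+o(1)\Big)\int_0^1\sqrt f .$$
This holds uniformly over $\mathcal A(\tau)$, because the sequence of distributions was arbitrary. As $\gamma\to\infty$, the expectation tends to $\sqrt{2/\pi}$. Finally, Lemma 2.1 with $\eta=n^{-4}$ replaces $G$ by a continuous polygonal distribution function. □
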